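# The Exact Almost-Sure Speed of Learning in Regular Two-Firm Demand Competition Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two firms repeatedly compete in inventory. Each knows both demand distributions and its own costs, and observes only its own sales. How fast can their orders approach the Nash equilibrium with probability one, under arbitrary learning rules? We answer this for regular demand densities and interior equilibria. For almost all costs, either a firm's rival deviates from equilibrium by at least $(1-o(1))/\sqrt{nJ}$ at infinitely many stages $n$, or the firm's own orders fluctuate as much as the law of the iterated logarithm prescribes. Here $J$ is the Fisher information in the firm's sales about the rival's order. Both alternatives have sharp constants. In particular, we construct deterministic rules under which both firms converge almost surely at rate $n^{-1/2}$, with no iterated logarithm and with constants that are optimal for almost all costs.

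## I. INTRODUCTION

Suppose two firms, $P_1$ and $P_2$, stock substitutable products at every stage of a repeated game. Some customers who find one firm sold out go to the other. Each firm knows both demand distributions and its own costs. It never sees the rival's costs or orders, and its only data are its own sales. Rakhshan [1] studied this setting and argued that best responses to Maximum A Posteriori (MAP) estimates converge to the Nash equilibrium $y^*$, without giving a rate. We determine how fast almost-sure convergence can be when any learning rules are allowed. Our proofs do not use the convergence theorem of [1].

Let $J_i$ be the Fisher information that one sales figure of $P_i$ carries, at equilibrium, about the order of $P_j$. Let $b_i$ be the absolute slope of $P_i$'s best response there. Under Assumptions 1 and 2 below, we prove that for any rules and almost all costs, the orders almost surely satisfy at least one of

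$$\limsup_{n\to\infty}\sqrt n\,|y_j^n-y_j^*|\ \ge\ \frac1{\sqrt{J_i}},\tag{1}$$

$$\limsup_{n\to\infty}\sqrt{\frac n{\log\log n}}\,|y_i^n-y_i^*|\ \ge\ b_i\sqrt{\frac2{J_i}}.\tag{2}$$

Bound (2) is the fluctuation of a best response to an efficient estimate of a rival that never moves. Thus a rival that stays below the threshold in (1) cannot reduce this fluctuation at all, even if it knows both firms' costs and tries to help. At the threshold the iterated logarithm disappears: we construct rules that give equality in (1) for both firms at once. The optimal constant for a firm therefore depends on how well its *rival* can observe it, and the best-response slopes do not enter.

The one-stage game is studied in [2] and [3]. Learning from total demand observations is studied in [4], and [5] gives rates for a policy that uses only a firm's own data. The closest lower bound for games that we know is that of Fiegel et al. [6], for zero-sum matrix games with bandit feedback. It also uses the fact that converging players reveal little, but it concerns the exponent of convergence in $L^p$. For independent observations, iterated-logarithm lower bounds appear in Farrell [7] and Duchi and Haque [8]. In our problem an informed player steers the observations. To our knowledge, the threshold between (1) and (2) and its attainment are new.

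Several tools are borrowed. Our counting argument follows Rissanen [9], and our midpoint argument is related to Vovk's proof [10] that superefficiency is rare. Communication through actions is familiar in uncoupled learning [11]. Orthogonal signaling, and the link between Fisher information and capacity per unit cost, are classical; see Verdú [12]. The one-step estimator in Theorem 2(b) is a version of Le Cam's.

### A. Notation

Throughout, $\{i,j\}=\{1,2\}$ and $L_n=\log\log n$ for large $n$.

- $d_i$: local demand of $P_i$, with density $f_i$ and distribution function $F_i$. Demands are independent across firms and stages.
- $\alpha_i\in(0,1]$: share of $P_j$'s unmet demand that moves to $P_i$.
- $r_i,c_i,h_i$: unit price, ordering cost and holding cost.
- $q_i=(r_i-c_i)/(r_i+h_i)$: critical fractile, known only to $P_i$.
- $\bar d_i(z)=d_i+\alpha_i(d_j-z)^+$: total demand when the rival orders $z$. Its density is $p_i(\cdot|z)$ and its distribution function is $H_i(\cdot|z)$.
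- $y_i^n$, $s_i^n$: order and sales at stage $n$.
- $\ell_i(s|y,z)$: density of the sales $\min\{y,\bar d_i(z)\}$ with respect to Lebesgue measure on $[0,y)$ plus a unit mass at $y$. It equals $p_i(s|z)$ for $s<y$ and $1-H_i(y|z)$ for $s=y$.
- $E_{y,z}$: expectation when $S$ has density $\ell_i(\cdot|y,z)$.
- $\sigma_i=\partial_z\log\ell_i$: the score.
- $J_i(y,z)=E_{y,z}\,\sigma_i(S|y,z)^2$: the Fisher information.

### B. One-Stage Game

If $P_i$ orders $y\ge0$ and the rival orders $z\ge0$, then $P_i$'s utility is

$$E\big[r_i\min\{y,\bar d_i(z)\}-h_i(y-\bar d_i(z))^+\big]-c_iy.$$

This is concave in $y$, with derivative $(r_i+h_i)(q_i-H_i(y|z))$. So for $q_i\in(0,1)$ the best responses are the solutions of $H_i(y|z)=q_i$.

**Assumption 1**: For some $m_i\in(0,\infty]$, the density $f_i$ vanishes outside $[0,m_i]$. It is continuous on $[0,m_i]$, continuously differentiable on $(0,m_i]$ and positive on $(0,m_i)$, the right endpoint being omitted if $m_i=\infty$. Either $f_i(0)>0$ or $f_i$ is nondecreasing near $0$.

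Uniform, exponential, lognormal and truncated normal demands qualify. On $O_i=(0,m_i)\times(0,m_j)$,

$$H_i(y|z)=\int_0^y f_i(v)F_j\Big(z+\frac{y-v}{\alpha_i}\Big)dv,$$

$$p_i(y|z)=F_j(z)f_i(y)+\int_0^{\min\{y/\alpha_i,\ m_j-z\}}f_i(y-\alpha_iu)f_j(z+u)\,du.\tag{3}$$

Hence $\partial_zH_i=\alpha_i\big(p_i-F_j(z)f_i(y)\big)$. It follows that $H_i$ is $C^1$ on $O_i$, with

$$0<\partial_zH_i<\partial_yH_i.\tag{4}$$

Let $\Psi(y_1,y_2)=(H_1(y_1|y_2),H_2(y_2|y_1))$. We have $H_i(y|z)=P(d_i\le y,\ d_i+\alpha_id_j\le y+\alpha_iz)$. So $H_i$ is nondecreasing in every direction $(1,t)$ with $|t|\le1$, and by (4) it is strictly increasing in these directions inside $O_i$.

Compare a profile in $O_1$ with any other profile, and let $i$ be the coordinate in which they differ most. Then $H_i$ differs at the two profiles. Together with (4), this shows that $\Psi$ is a diffeomorphism from $O_1$ onto an open set. It also shows that for $q$ in this set, $y^*(q)=\Psi^{-1}(q)$ is the unique Nash equilibrium.

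**Assumption 2**: The pair $q=(q_1,q_2)$ lies in a commonly known product $\Theta=\Theta_1\times\Theta_2\subset\Psi(O_1)$ of nondegenerate compact intervals.

Put $Y_i=y_i^*(\Theta)$, a compact interval in $(0,m_i)$. The map $y^*$ is Lipschitz on $\Theta$. For fixed $q_i$, the map $q_j\mapsto y_j^*$ has a positive continuous derivative, so it is bi-Lipschitz. We write $J_i=J_i(y_i^*,y_j^*)$, and $b_i$ for the value of $\partial_zH_i/\partial_yH_i$ at $(y_i^*,y_j^*)$.

### C. Repeated Games

A *rule* for $P_i$ gives $y_i^n$ as a measurable function of $q_i$, the sales $s_i^1,\dots,s_i^{n-1}$, and a random seed independent of the demands. It may use the demand distributions, $\alpha_1,\alpha_2$ and $\Theta$. Let $\mathcal F_n$ be generated by this seed and these sales.

The lower bound gives the rival more freedom. A *behavior* of $P_j$ is any nonnegative process $(y_j^n)$ adapted to a filtration $\mathcal G_n\supset\mathcal F_n$ such that the stage-$n$ demands are independent of $\mathcal G_n$. Thus the rival may know $P_i$'s costs, seed and history.

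We measure speed by

$$U_i=\limsup_n\sqrt{nJ_j}\,|y_i^n-y_i^*|,\qquad V_i=\limsup_n\frac1{b_i}\sqrt{\frac{nJ_i}{2L_n}}\,|y_i^n-y_i^*|.$$

Then (1) says $U_j\ge1$ and (2) says $V_i\ge1$. Note that $U_i<\infty$ implies $V_i=0$.

We use the martingale law of the iterated logarithm (LIL) [13], [14] in the following form. Let $(M_n)$ have uniformly bounded increments, and let $\langle M\rangle_n$ be the sum of their conditional variances. Then, almost surely on $\{\langle M\rangle_n\to\infty\}$,

$$\limsup_n\frac{|M_n|}{\sqrt{2\langle M\rangle_n\log\log\langle M\rangle_n}}=1.$$

## II. SIGNALING LEARNING MODEL

In the following rule, each firm writes the digits of its fractile into vanishing perturbations of its orders. The rival reads them from its own sales shortly before it needs them.

Fix $\kappa\in(0,1]$; the main case is $\kappa=1$. Call a position $l\ge1$ *free* if $\lfloor\kappa^2l\rfloor>\lfloor\kappa^2(l-1)\rfloor$. Identify $\Theta_i$ affinely with $[0,1]$. Let $\Theta_i^\kappa$ consist of the fractiles that have a binary expansion with nonzero digits only in free positions, so that $\Theta_i^1=\Theta_i$. Firm $P_i$ fixes such an expansion of $q_i$. It also stores a digit string, initially zero, whose value $\hat q_j\in\Theta_j$ is its belief about $q_j$.

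Epoch $k$ consists of the stages $4^{k^2}\le n<4^{(k+1)^2}$. For $k\ge3$ it splits into blocks of length $M=2^{2k+7}$. Let $\nu(n)$ be the first stage of the block containing $n$.

Fix a sequence $e(k)$ that takes every positive integer value infinitely often. A firm's *message* in epoch $k$ consists of its digits in the free positions $(k+2)^2<l\le(k+3)^2$, together with its digit in position $e(k)$. The extra digit repairs old errors. The message has $2\kappa^2k+O(1)$ bits, and at most $2k+6$.

Assign to each possible message a different nonconstant row $w$ of the Sylvester–Hadamard matrix of order $M$. These rows have entries $\pm1$, have sum zero, and are mutually orthogonal. Write $w(n)$ for the entry of $w$ at the position that $n$ occupies in its block.

Given a margin $\eta_k\in(0,1]$, firm $P_i$ acts as follows in epoch $k$.

1. It computes the base level $\beta_i\in Y_i$, its equilibrium order for the fractiles $q_i$ and $\hat q_j$.

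2. It orders $\beta_i$ throughout the first block. It then estimates $\beta_j$ by the point $\hat\beta_j\in Y_j$ for which $H_i(\beta_i|\hat\beta_j)$ is nearest to the fraction of these stages with $s_i^n<\beta_i$.

3. In the remaining blocks it uses the row $w$ of its message and orders
$$y_i^n=\beta_i+\frac{(\kappa+2\eta_k)\,w(n)}{\sqrt{\nu(n)\,J_j(\hat\beta_j,\beta_i)}}.\tag{5}$$

4. It sets $y^\circ=\beta_i-2/k$ and $X_n=\sigma_i(\min\{s_i^n,y^\circ\}\,|\,y^\circ,\hat\beta_j)$. At the end of the epoch it selects the message whose row $w'$ maximizes
$$D(w')=\sum_n\frac{w'(n)X_n}{\sqrt{\nu(n)}},$$
where the sum omits the first block. It overwrites the corresponding stored digits.

Ties are broken in a fixed order. The rule starts at an epoch so large that all orders, and $y^\circ$, stay in a fixed compact subinterval of $(0,m_i)$. Before that epoch, $P_i$ orders a fixed point of $Y_i$.

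**Example 1**: Take the example of [1], with uniform demands on $[0,1]$, $\alpha_i=1$, $r_i=4$, $h_i=0.6$, $c_1=2$ and $c_2=1$. For $(y,z)\in O_i$ with $y+z\ge1$,

$$H_i(y|z)=y-\frac{(1-z)^2}2,\qquad J_i(y,z)=\log\frac1z+\frac{(1-z)^2}{1-H_i(y|z)}.$$

This gives $y^*\approx(0.455,0.801)$, $J_1\approx0.292$, $J_2\approx1.644$ and $b_1\approx0.199$. By Theorem 2 below, the rule confines the two firms' errors asymptotically to about $0.78/\sqrt n$ and $1.85/\sqrt n$.

These constants vary continuously with the costs. By Theorem 1, for almost all nearby costs, any reduction of the second constant forces $P_1$ to make errors of at least about $0.52\sqrt{L_n/n}$ infinitely often.

## III. SPEED OF CONVERGENCE TO THE NASH EQUILIBRIUM

Assumptions 1 and 2 hold throughout. Proposition 1 records the local behavior of the sales likelihood. We omit the index $i$.

**Proposition 1**: The function $J(y,z)$ is continuous and positive on $O_i$. For $(y,z)$ in a compact subset of $O_i$, the score is uniformly bounded, and the following hold uniformly as $z'-z$ and $z''-z$ tend to $0$.

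(a) For each fixed real $a$,
$$E_{y,z}\Big[\Big(\frac{\ell(S|y,z')}{\ell(S|y,z)}\Big)^a\Big]=1+\Big(\frac{a(a-1)}2J(y,z)+o(1)\Big)(z'-z)^2.$$

(b) The function $\phi(z')=E_{y,z'}\,\sigma(S|y,z)$ satisfies $\phi(z)=0$ and
$$\phi(z')-\phi(z'')=(J(y,z)+o(1))(z'-z'').$$
Also $\operatorname{Var}_{y,z'}\sigma(S|y,z)=J(y,z)+o(1)$.

All propositions are proved in the Appendix.

For the lower bound, fix $q_i$ and a rule of $P_i$. Write $y_n=y_i^n$, $z_n=y_j^n$ and $S_n=s_i^n$. We index the rival's fractile by $x=y_j^*$, which ranges over a compact interval $I$.

By (4), the best response $B$ of $P_i$ is $C^1$ with $B'<0$ on a compact interval $I'\subset(0,m_j)$ that has $I$ in its interior. Extend $B$ from $I'$ to a decreasing homeomorphism of $\mathbb R$. Then $\hat x_n=B^{-1}(y_n)$ is the belief revealed by $P_i$'s order. Put $J=J_i(B(x),x)$. Since $B'(x)=-b_i$, whenever $V_i<\infty$ we have

$$V_i=\limsup_n\sqrt{nJ/(2L_n)}\,|\hat x_n-x|.\tag{6}$$

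We will compare the game with simulations in which the rival does not appear. Let $\psi_t$ be a probability density for the stage-$t$ sales, chosen $\mathcal F_t$-measurably. Let $Q(\cdot|\mathcal F_n)$ be the law of $P_i$'s history when it follows its rule and, from stage $n$ on, $S_t$ is drawn from $\psi_t$. For $A\in\mathcal F_k$ and $k\ge n$,

$$E\Big[1_A\prod_{t=n}^{k-1}\frac{\psi_t(S_t)}{\ell(S_t|y_t,z_t)}\,\Big|\,\mathcal G_n\Big]\le Q(A|\mathcal F_n).\tag{7}$$

Indeed, given $\mathcal G_t$, the sales $S_t$ have density $\ell(\cdot|y_t,z_t)$. So if $\varphi\ge0$ is a function determined by $\mathcal F_t$, the conditional mean of $\varphi(S_t)\psi_t(S_t)/\ell(S_t|y_t,z_t)$ is at most $\int\varphi\psi_t$, which is again determined by $\mathcal F_t$. Applying this for $t=k-1,\dots,n$ gives (7).

For $R,K>0$ and a large integer $N$, put $\rho_n=R\sqrt{L_n/n}$ and

$$\tau=\inf\{n\ge N:\ |z_n-x|>K/\sqrt n\ \text{ or }\ |\hat x_n-x|>\rho_n\}.$$

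Proposition 2 is the main step. It says that a firm that stays strictly inside the iterated-logarithm boundary must, on logarithmic average, know the equilibrium far more accurately than $n^{-1/2}$.

**Proposition 2**: For each $R>0$ there are $\mathcal F_n$-measurable estimates $\tilde x_n\in I$, constructed from $R$, $q_i$ and $P_i$'s rule, with the following property. For every $x\in I$ with $JR^2<2$, all $K$ and $N$, and every behavior of $P_j$, almost surely on $\{\tau=\infty\}$,

$$\tilde x_n\to x\qquad\text{and}\qquad\sum_{n\le T}(\tilde x_n-x)^2=o(\log T).$$

With such accurate knowledge, watching a motionless rival teaches the firm almost nothing. New information must then come from the rival's deviations, and these must be large enough to supply it.

**Theorem 1**: Fix $q_i$ and any rule of $P_i$. For each $\kappa\in[0,1)$ there is a set $\mathcal E_\kappa\subset\Theta_j$ of Hausdorff dimension at most $\kappa^2$ such that, for $q_j\notin\mathcal E_\kappa$ and every behavior of $P_j$,

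$$P(U_j\le\kappa\ \text{ and }\ V_i<1)=0.$$

Consequently, for Lebesgue-almost every $q_j$ and every behavior of $P_j$, $\max\{U_j,V_i\}\ge1$ almost surely.

*Proof:* Since $q_j\mapsto x$ is bi-Lipschitz, we may work with $x$. Call $x$ exceptional if the displayed probability is positive for some behavior. Fix $\gamma\in(\kappa^2,1)$.

For rational $R>0$ and an integer $N$, let $Q_{R,N}$ be the following simulation from stage $1$. For $n<N$, $\psi_n$ is the density of the minimum of $y_n$ and a standard exponential variable. For $n\ge N$, $\psi_n=\ell(\cdot|y_n,\tilde x_n)$. This law does not depend on $x$ or on the rival. Define

$$\mathcal E(R,N,N')=\{x\in I:\ Q_{R,N}(|\hat x_T-x|\le\rho_T)\ge T^{-\gamma/2}\text{ for all }T\ge N'\}.$$

Points more than $2\rho_T$ apart give disjoint events. So for every $T\ge N'$, this set is covered by at most $T^{\gamma/2}$ intervals of length $4\rho_T$, and its dimension is at most $\gamma$. We show that every exceptional $x$ lies in one of these countably many sets.

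Let $x$ be exceptional, and fix a behavior that witnesses this. Choose $K,\delta>0$ with $\kappa^2<JK^2$ and $(1+\delta)JK^2<\gamma$. By (6), there are $N$ and a rational $R$ with $JR^2<2$ and $P(\tau=\infty)>0$. Increase $N$ so that $(y_n,z_n)$ and $(y_n,\tilde x_n)$ lie in a fixed compact rectangle in $O_i$ whenever $N\le n<\tau$. Put

$$\xi_n=\frac{\ell(S_n|y_n,z_n)}{\psi_n(S_n)},\qquad\Lambda_T=\sum_{n<T}\log\xi_n.$$

The terms with $n<N$ are almost surely finite. The product of $\xi_n^\delta/E[\xi_n^\delta|\mathcal G_n]$ over $N\le n<\min\{T,\tau\}$ is a nonnegative martingale in $T$, so it is almost surely bounded. On $\{\tau=\infty\}$ we have $(y_n,z_n,\tilde x_n)\to(B(x),x,x)$. Proposition 1(a) with $a=-\delta$ therefore gives, on this event,

$$\Lambda_T\le O(1)+\sum_{N\le n<T}\Big(\frac{(1+\delta)J}2+o(1)\Big)(z_n-\tilde x_n)^2.$$

By Proposition 2 and Minkowski's inequality,

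$$\sum_{N\le n<T}(z_n-\tilde x_n)^2\le(K^2+o(1))\log T.$$

Hence $T^{\gamma/2}e^{-\Lambda_T}\to\infty$ almost surely on $\{\tau=\infty\}$. By (7) and Fatou's lemma,

$$T^{\gamma/2}\,Q_{R,N}(|\hat x_T-x|\le\rho_T)\ \ge\ E\big[1_{\{\tau=\infty\}}T^{\gamma/2}e^{-\Lambda_T}\big]\ \to\ \infty.$$

Thus $x\in\mathcal E(R,N,N')$ for some $N'$. Letting $\gamma\downarrow\kappa^2$ proves the dimension bound. The last assertion follows by taking the union of $\mathcal E_\kappa$ over rational $\kappa<1$. ∎

We turn to attainability. Proposition 3 says that messages get through even while the firms' beliefs are wrong.

**Proposition 3**: Fix $\kappa$. For each $\eta\in(0,1]$ there is $k(\eta)$, independent of $q$, with the following property. Let $k\ge k(\eta)$ and $\eta_k=\eta$, and condition on any past and any base levels $\beta_i\in Y_i$. Then with probability at least $1-k^{-2}$, both errors $|\hat\beta_j-\beta_j|$ are at most $1/k$ and every message sent in epoch $k$ is decoded correctly.

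This remains true if a firm sends nothing, omitting the second term of (5). It also remains true if, at the start of each block after the first, a firm uses its past sales to replace the first term of (5) by a level within $1/k$ of $\beta_i$.

From now on, let $\eta_k\to0$ so slowly that $k\ge k(\eta_k)$ for all large $k$.

**Theorem 2**: Each of the following is achieved by a pair of deterministic rules.

(a) For every $q\in\Theta$, almost surely $U_1\le1$ and $U_2\le1$.

(b) For a prescribed $i$ and every $q\in\Theta$, almost surely $U_j=0$ and $V_i\le1$.

(c) For a prescribed $\kappa\in(0,1)$ and every $q\in\Theta_1^\kappa\times\Theta_2^\kappa$, almost surely $U_1,U_2\le\kappa$, and hence $V_1=V_2=0$. Each $\Theta_i^\kappa$ has Hausdorff dimension $\kappa^2$.

Thus both constants and the dimension bound in Theorem 1 are sharp.

*Proof:* For (a) and (c), use the rule of Section II. By Proposition 3 and the Borel–Cantelli lemma, almost surely only finitely many epochs fail. After the last failure, every new digit arrives correctly and on schedule. The finitely many earlier positions are eventually repaired through $e(k)$. So for all large $k$, the first $(k+2)^2$ stored digits are correct when epoch $k$ begins.

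In that epoch $\sqrt n<2^{(k+1)^2}$. Since $y^*$ is Lipschitz,

$$\sqrt n\,|\beta_i-y_i^*|=O\big(2^{(k+1)^2-(k+2)^2}\big)\to0.$$

Also $\hat\beta_j\to y_j^*$, $\nu(n)/n\to1$ and $\eta_k\to0$. Hence (5) gives $U_i\le\kappa$.

In normalized coordinates, $\Theta_i^\kappa$ is covered by $2^{\lfloor\kappa^2l\rfloor}$ intervals of length $2^{-l}$. Choosing the free digits by fair coin tosses gives every interval of that length mass $O(2^{-\kappa^2l})$. The covering and the mass distribution principle together give dimension $\kappa^2$.

For (b), take $\kappa=1$. Let $P_j$ follow Section II but send nothing, so that it always orders its base level. Let $P_i$ send its digits, but choose its levels as follows, in the notation of the lower bound.

Fix $y^0>0$ below all orders of $P_i$. Let $u_n\in I$ be the point for which $H_i(y^0|u_n)$ is nearest to the fraction of stages $t<n$ with $S_t<y^0$, with $u_1\in I$ arbitrary. Put

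$$v_n=\frac1{n-1}\sum_{t<n}\Big[u_t+\frac{\sigma(S_t|y_t,u_t)}{J(y_t,u_t)}\Big].\tag{8}$$

Let $\pi$ be the projection onto $I$. In the block starting at $\nu$, firm $P_i$ uses the level $B(\pi v_\nu)\in Y_i$. In the first block of epoch $k$ this defines $\beta_i$. In later blocks the level is clipped to $[\beta_i-1/k,\beta_i+1/k]$.

Proposition 3 applies, so the argument for (a) gives $z_n-x=o(n^{-1/2})$ almost surely. That is, $U_j=0$.

The indicator of $S_t<y^0$ has conditional mean $H_i(y^0|z_t)$. The LIL and (4) then give $u_n-x=O(\sqrt{L_n/n})$. By Proposition 1(b), the $t$-th summand of (8) is bounded and has conditional mean

$$u_t+(1+o(1))(z_t-u_t)=x+o\big(\sqrt{L_t/t}\big).$$

Its conditional variance is $(1+o(1))/J(y_t,u_t)$. The LIL first gives $v_n-x=O(\sqrt{L_n/n})$. Therefore the clipping is eventually inactive, $y_n\to B(x)$, and the conditional variances tend to $1/J$. A second application gives

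$$\limsup_n\sqrt{nJ/(2L_n)}\,|v_n-x|=1.$$

Finally, $\pi$ does not increase the distance to $x$, $\nu(n)/n\to1$, $|B'(x)|=b_i$, and the signal in (5) is $O(n^{-1/2})$. Hence $V_i\le1$. ∎

**Corollary**: For any pair of rules and almost every $q\in\Theta$, almost surely

$$\limsup_n\sqrt n\,\|y^n-y^*\|_\infty\ \ge\ \max\{J_1^{-1/2},J_2^{-1/2}\}.$$

One pair of rules satisfies the reverse inequality almost surely for every $q\in\Theta$.

*Proof:* By Theorem 1 and Fubini's theorem, for almost every $q$ we have $\max\{U_j,V_i\}\ge1$ almost surely for both $i$. If the left side above is finite, then $V_1=V_2=0$, and so $U_1,U_2\ge1$. The second assertion is Theorem 2(a). ∎

Proposition 4 shows that, for smooth unbounded demands, this speed is strictly better than that of MAP learning.

**Proposition 4**: Suppose also that $m_1=m_2=\infty$ and that both densities are $C^2$ on $(0,\infty)$. Let $P_i$ use the MAP rule of [1], with a uniform prior on a compact interval that has $y_j^*$ in its interior. Then for every behavior of $P_j$, almost surely

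$$\limsup_n\sqrt{n/L_n}\,\|y^n-y^*\|_\infty>0.$$

## IV. CONCLUSIONS

For regular demands and almost all costs with an interior equilibrium, the best almost-sure speed of learning from sales is $n^{-1/2}$, and its constant is determined by Fisher information. A firm can go below its own constant only by leaving its rival with the full fluctuation of the law of the iterated logarithm.

The results are asymptotic. The optimal rules are agreed protocols with long epochs, and we do not claim that following them is an equilibrium of the repeated game. We leave open whether the iterated logarithm can be removed when the rival's demand distribution is unknown, and what the optimal constants are with three or more firms.

## V. APPENDIX

### A. Proof of Proposition 1

Work on a compact rectangle in $O_i$ that has the given compact set in its interior. Let $C$ denote constants that depend on this rectangle. Assumption 1 gives $f_i(v)\le Cf_i(s)$ for $0\le v\le s\le y$. By (3), $f_i(s)/C\le p(s|z)\le Cf_i(s)$ for $0<s<y$.

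The function $p(s|\cdot)$ is continuous and piecewise $C^1$. For $s\ne\alpha_i(m_j-z)$,

$$\begin{aligned}\partial_zp(s|z)={}&f_j(z)f_i(s)+\int_0^{\min\{s/\alpha_i,\ m_j-z\}}f_i(s-\alpha_iu)f_j'(z+u)\,du\\&-f_i\big(s-\alpha_i(m_j-z)\big)f_j(m_j)\,1\{s>\alpha_i(m_j-z)\},\end{aligned}\tag{9}$$

where the last term is absent if $m_j=\infty$. Thus $|\partial_zp|\le Cf_i(s)$. At any given $z$, the derivative is continuous in $z$ for all but at most one $s$.

The atom $1-H(y|z)$ is $C^1$ and is at least $1-F_i(y)\ge1/C$. Hence the score is bounded. By dominated convergence,

$$J(y,z)=\int_0^y\frac{(\partial_zp)^2}p\,ds+\frac{(\partial_zH)^2}{1-H}$$

is continuous, and by (4) it is positive.

For $z'\ne z''$ put

$$\zeta(s)=\frac{\ell(s|y,z')-\ell(s|y,z'')}{(z'-z'')\,\ell(s|y,z)}.$$

Then $|\zeta|\le C$ and $E_{y,z}\zeta=0$. Consider any sequence along which $(y,z)$ converges and $z'-z,\ z''-z\to0$. Along it, $E_{y,z}(\zeta-\sigma)^2\to0$, by dominated convergence on $s<y$ and by the $C^1$ property at the atom. By compactness this convergence is uniform. In particular, $E_{y,z}\sigma=0$.

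For (a), take $z''=z$ and expand $(1+(z'-z)\zeta)^a$ to second order. For (b), use $\phi(z')-\phi(z'')=(z'-z'')E_{y,z}[\zeta\sigma]$. The variance formula holds because $\ell(\cdot|y,z')/\ell(\cdot|y,z)\to1$ uniformly. ∎

### B. Proof of Proposition 2

The estimate is built by letting $P_i$ simulate its own future. All claims below concern large $n$. For small $n$, set $\tilde x_n=\min I$.

*Step 1: construction.* Put $n^+=\lceil nL_n^2\rceil$, so that $\rho_{n^+}=o(n^{-1/2})$. For $z\in I'\cap n^{-1}\mathbb Z$, let $Q_z(\cdot|\mathcal F_n)$ be the simulation with $\psi_t=\ell(\cdot|y_t,z)$ for $t\ge n$. For $n<k\le n^+$, let $\mu_n(z,k)$ be the smallest median of $\hat x_k$ under this law. Say that $(z,k)$ *refutes* $u$ if

$$\rho_k<|z-u|\le\rho_k+3/n\qquad\text{and}\qquad(\mu_n(z,k)-z)(z-u)\ge0.$$

In that case the median lies at or beyond $z$, as seen from $u$, and therefore

$$Q_z(|\hat x_k-u|\le\rho_k\,|\,\mathcal F_n)\le\tfrac12.\tag{10}$$

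Let $W_n$ be the set of unrefuted $u\in I$ with $|u-\hat x_n|\le\rho_n$. Set $\tilde x_n=\inf W_n$ if $W_n$ is nonempty. Otherwise let $\tilde x_n$ be the point of $I$ nearest to $\hat x_n$. There are finitely many pairs $(z,k)$, so $\tilde x_n$ is $\mathcal F_n$-measurable. On $\{\tau=\infty\}$ we have $|\tilde x_n-x|\le2\rho_n\to0$.

*Step 2: $W_n$ has diameter at most $2\rho_{n^+}+2/n$.* Suppose that $u<u'$ lie in $W_n$ and $d=(u'-u)/2>\rho_{n^+}+1/n$. Let $k\ge n$ be the least index with $\rho_k<d-1/n$. Since $d\le\rho_n$, we have $n<k\le n^+$. Since $\rho_{k-1}-\rho_k\le1/n$, we also have $d\le\rho_k+2/n$.

Take a grid point $z$ within $1/(2n)$ of $(u+u')/2$. Both $z-u$ and $u'-z$ lie in $(\rho_k,\rho_k+3/n]$. So $(z,k)$ refutes $u$ if $\mu_n(z,k)\ge z$, and it refutes $u'$ otherwise. This is a contradiction.

*Step 3: refutation of the true value is risky.* Choose $a>1$ and $\lambda$ with $aJR^2/2<\lambda<1$. We claim that, for $n$ beyond a deterministic bound,

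$$P(\tau\le n^+\,|\,\mathcal G_n)\ge(\log n)^{-\lambda}\quad\text{on }\{\tau>n,\ x\notin W_n\}.\tag{11}$$

On this event $|x-\hat x_n|\le\rho_n$, so some pair refutes $x$. Fix a pair $(z,k)$, and work on the $\mathcal G_n$-measurable event that $\tau>n$ and this pair refutes $x$. Put

$$Z=\prod_{t=n}^{\min\{\tau,k\}-1}\frac{\ell(S_t|y_t,z)}{\ell(S_t|y_t,z_t)}.$$

For $n\le t<\tau$, the triple $(y_t,z_t,z)$ is uniformly within $o(1)$ of $(B(x),x,x)$. The two densities in each factor then have the same support, so $E[Z|\mathcal G_n]=1$. By (7) and (10), $E[Z1_{\{\tau>k\}}|\mathcal G_n]\le1/2$. Hence

$$E[Z1_{\{\tau\le k\}}|\mathcal G_n]\ge\tfrac12.\tag{12}$$

For $n\le t<\tau$ we have $|z-z_t|\le\rho_k+3/n+K/\sqrt t$. By Minkowski's inequality, the sum of the squares of these deterministic bounds over $n\le t<k$ is at most

$$\Big(R\sqrt{L_k}+\frac{3\sqrt k}n+K\sqrt{1+\log(n^+/n)}\Big)^2=(R^2+o(1))L_n.$$

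Applying Proposition 1(a) to one factor at a time gives

$$E[Z^a|\mathcal G_n]\le(\log n)^{a(a-1)JR^2/2+o(1)}.$$

By (12) and Hölder's inequality,

$$P(\tau\le k|\mathcal G_n)\ge2^{-a/(a-1)}E[Z^a|\mathcal G_n]^{-1/(a-1)}\ge(\log n)^{-\lambda}.$$

The estimates are uniform over the pairs $(z,k)$, which proves (11).

*Step 4: summation.* Let $\omega_n=1/(nL_n)$. Summing (11) over large $n$ gives

$$E\sum_n\frac{\omega_n}{(\log n)^\lambda}1\{\tau>n,\ x\notin W_n\}\ \le\ E\sum_n\omega_n1\{n<\tau\le n^+\}.$$

If $n_0$ is the first index that contributes to the sum on the right, that sum is at most

$$\sum_{n_0\le n<n_0^+}\omega_n=O\big((\log L_{n_0})/L_{n_0}\big)=O(1).$$

So the sum on the left is almost surely finite. On $\{\tau=\infty\}$ it follows that

$$\sum_{n\le T,\ x\notin W_n}(\tilde x_n-x)^2\le O(1)+4R^2\sum_{n\le T,\ x\notin W_n}\omega_nL_n^2=O\big((\log T)^\lambda L_T^2\big)=o(\log T).$$

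If instead $x\in W_n$, Step 2 gives $(\tilde x_n-x)^2=o(1/n)$. These stages also contribute $o(\log T)$. ∎

### C. Proof of Proposition 3

By (4), $\partial_zH_i$ is bounded below by a positive constant on $Y_i\times Y_j$. Hoeffding's inequality gives $P(|\hat\beta_j-\beta_j|>1/k)\le2e^{-cM/k^2}$ for a constant $c>0$. Condition on a first block in which both estimation errors are at most $1/k$.

Let $P_j$ send the row $w$ to $P_i$, and put $J=J_i(\beta_i,\beta_j)$. All $o(1)$ terms below tend to zero as $k\to\infty$, uniformly over messages, histories and permitted levels.

For large $k$, every order of $P_i$ in the epoch exceeds $y^\circ$. Thus $\min\{s_i^n,y^\circ\}$ has conditional density $\ell_i(\cdot|y^\circ,y_j^n)$, and $P_i$'s own signal causes no interference.

Condition on everything before the block that starts at $\nu$. The orders in this block are then fixed. Those of $P_j$ take two values, $\beta\pm\delta_\nu$, both within $3/k$ of $\hat\beta_j$, where

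$$\delta_\nu=\frac{\kappa+2\eta}{\sqrt{\nu(J+o(1))}}.$$

By Proposition 1, the variables $X_n$ in the block are independent and uniformly bounded, with variance $J+o(1)$. Their means have the form $A_\nu+A'_\nu w(n)$, where $A_\nu$ and $A'_\nu=(J+o(1))\delta_\nu$ are constant in the block.

The rows have sum zero and are orthogonal. So the block's contribution to $D(w')$ has conditional mean exactly $0$ if $w'\ne w$. If $w'=w$, its conditional mean is $\big((\kappa+2\eta)\sqrt J+o(1)\big)M/\nu$. Summing over the stages after the first block, put

$$\Sigma=\sum_n\frac1{\nu(n)}=(2k+1)\log4+o(1).$$

Let $D^\circ(w')$ be $D(w')$ minus the sum of its conditional block means. A bounded centered variable of variance $v$ has logarithmic moment generating function $(v/2+O(|t|))t^2$ near $t=0$. The weights $\nu^{-1/2}$ tend to zero, so conditioning block by block gives, for $\theta$ in any bounded set,

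$$Ee^{\theta D^\circ(w')}\le\exp\big(\theta^2(J+o(1))\Sigma/2\big).$$

Apply Chernoff's bound at the threshold $(\kappa+\eta)\sqrt J\,\Sigma$. With $\theta=(\kappa+\eta)\sqrt J$, a given wrong row reaches the threshold with probability at most

$$\exp\big(-((\kappa+\eta)^2-o(1))\Sigma/2\big)=2^{-2k((\kappa+\eta)^2-o(1))}.$$

With $\theta=-\eta\sqrt J$, the correct row fails to exceed it with probability at most $2^{-2k(\eta^2-o(1))}$.

There are $2^{2\kappa^2k+O(1)}$ messages. By the union bound, the probability of a decoding error is at most $2^{-2k(\eta^2-o(1))}$. Adding both directions and the first-block errors gives at most $k^{-2}$ for large $k$. ∎

### D. Proof of Proposition 4

Let $\bar z_n$ be the MAP estimate, which maximizes $\sum_{t<n}\log\ell(S_t|y_t,z)$ over the prior interval. On this interval the best response is continuous and strictly decreasing, and its values lie in a compact subset of $(0,\infty)$. Differentiating (9) once more gives $|\partial_z^2p(s|z)|\le Cf_i(s)$ near $z=x$, and integrating in $s$ bounds $\partial_z^2H$. So $\sigma(S_t|y_t,z)$ is bounded and Lipschitz in $z$ near $x$, uniformly in $t$.

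Consider the event that the stated upper limit is zero. On it, both $\bar z_n-x$ and $z_n-x$ are $o(\sqrt{L_n/n})$. Eventually $\bar z_n$ is interior, so $\sum_{t<n}\sigma(S_t|y_t,\bar z_n)=0$. The Lipschitz bound then gives

$$\sum_{t<n}\sigma(S_t|y_t,x)=o\big(\sqrt{nL_n}\big).$$

By Proposition 1(b), the conditional means of these summands add up to $o(\sqrt{nL_n})$, and their conditional variances tend to $J>0$. By the LIL, the event has probability zero. ∎

## REFERENCES

[1] M. Rakhshan, "Maximum a posteriori learning in demand competition games," arXiv:1611.10270, 2016.

[2] M. Parlar, "Game theoretic analysis of the substitutable product inventory problem with random demands," *Naval Research Logistics*, 35, 1988.

[3] S. Netessine and N. Rudi, "Centralized and competitive inventory models with demand substitution," *Operations Research*, 51, 2003.

[4] A. Zeinalzadeh, A. Alptekinoglu and G. Arslan, "Learning in infinite-horizon inventory competition with total demand observations," *American Control Conference*, 2012.

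[5] "Adaptive learning in uncertain and sequential competition," *Operations Research*, doi:10.1287/opre.2024.0825.

[6] C. Fiegel, P. Ménard, T. Kozuno, M. Valko and V. Perchet, "The harder path: last iterate convergence for uncoupled learning in zero-sum games with bandit feedback," arXiv:2604.16087.

[7] R. H. Farrell, "Asymptotic behavior of expected sample size in certain one sided tests," *Annals of Mathematical Statistics*, 35, 1964.

[8] J. C. Duchi and S. Haque, "An information-theoretic lower bound in time-uniform estimation," arXiv:2402.08794, 2024.

[9] J. Rissanen, "Universal coding, information, prediction, and estimation," *IEEE Transactions on Information Theory*, 30, 1984.

[10] V. Vovk, "Superefficiency from the vantage point of computability," *Statistical Science*, 24, 2009.

[11] S. Hart and Y. Mansour, "How long to equilibrium? The communication complexity of uncoupled equilibrium procedures," *Games and Economic Behavior*, 69, 2010.

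[12] S. Verdú, "On channel capacity per unit cost," *IEEE Transactions on Information Theory*, 36, 1990.

[13] W. F. Stout, "A martingale analogue of Kolmogorov's law of the iterated logarithm," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 15, 1970.

[14] D. A. Freedman, "On tail probabilities for martingales," *Annals of Probability*, 3, 1975.
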